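# ASYMPTOTICS OF THE NOISE PART OF A SAMPLE EIGENVECTOR FOR A NON-GAUSSIAN SPIKED COVARIANCE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* For Gaussian observations from a spiked covariance model, the normalized "noise" part of a sample eigenvector is exactly uniform on a sphere. This paper determines how far from uniform the entire vector is, in total variation, when the observations are not Gaussian. For a simple eigenvalue above the phase transition, the log-likelihood ratio is asymptotically a cubic polynomial in the loadings. The distance has an explicit asymptotic value, which vanishes if and only if the noise or the population score has no skewness. The noise may be discrete, since the required continuity can come from the scores alone. In the diagonal model the amount of continuity required is determined sharply.

*Key words and phrases:* Eigenvector distribution, principal component analysis, random matrix theory, total variation.

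## 1. Introduction

In the spiked model of Johnstone (2001), all but $M$ eigenvalues of an $N\times N$ covariance matrix equal one, and the sample size $n$ satisfies $N/n\to\gamma$. A population eigenvalue produces an outlying sample eigenvalue when it exceeds $1+\sqrt\gamma$ (Baik, Ben Arous and Péché (2005)). For Gaussian data, Paul (2007) split each sample eigenvector into a signal part and a noise part, and obtained limit theorems for the former. His Theorem 6 states that the normalized noise part is exactly uniform on the sphere and independent of its length.

The limit theorems have since been extended to non-Gaussian data by Baik and Silverstein (2006), Bai and Yao (2008), Shi (2013), Bloemendal, Knowles, Yau and Yin (2016) and Bao, Ding, Wang and Wang (2022). The distributional results for eigenvectors concern finitely many projections. For Wigner matrices, normality of projections is due to Tao and Vu (2012) and Bourgade and Yau (2017), among others. Benigni and Lopatto (2026) treat a growing number of projections, and they and Osman (2026) find the law of the largest coordinate. These results do not say what becomes of Paul's Theorem 6, which concerns all coordinates at once and rests on rotation invariance.

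This paper answers that question above the phase transition. Let $M$ and $\ell_1\ge\dots\ge\ell_M>1$ be fixed, let $N/n\to\gamma\in(0,1)$, and let
$$\mathbf X=(X_1:\dots:X_n)=\Theta F+Z,\qquad \mathbf S=n^{-1}\mathbf X\mathbf X^T .$$
Here $\Theta=(\theta_1:\dots:\theta_M)$ is deterministic with orthonormal columns. The entries of $F$ and $Z$ are independent and centered, have moments of all orders, and have laws not depending on $n$. Each row of $F$ is i.i.d. The noise entries have a common law with variance one and third moment $\kappa_Z$. *This law need not have a density.* Fix $\nu\le M$. Two models are considered.

**Model D (diagonal).** $\Theta=(e_1:\dots:e_M)$, the first $M$ rows of $Z$ are zero, and $\mathrm{Var}\,F_{\mu j}=\ell_\mu$. The law of $F_{\nu j}$ dominates $f_0(x)dx$ for some continuous $f_0\ge0$ with $\int f_0>\gamma$.

**Model F (factor).** $\Theta$ is arbitrary, all rows of $Z$ carry noise, and $\mathrm{Var}\,F_{\mu j}=\ell_\mu-1$. Each $F_{\mu j}$ has a density $e^{-V_\mu}$, where $V_\mu$ is smooth and its derivatives have polynomial growth.

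In both, the population covariance is $I+\sum_\mu(\ell_\mu-1)\theta_\mu\theta_\mu^T$. Model D with Gaussian entries is Paul's model.

The proof rests on one observation: the effect of a noise entry on an outlying eigenpair can be cancelled by moving the scores a distance of order $n^{-1/2}$. Several standard devices are combined with it. These are integration by parts in a smooth component of a law (Bally and Caramellino (2016)), cumulant expansion (Khorunzhy, Khoruzhenko and Pastur (1996)), fluctuation averaging (Erdős, Knowles and Yau (2013)), and Stein's method with infinitesimal rotations (Meckes (2008)).

Section 2 states the results and Section 3 develops the cancellation. Section 4 derives the theorems from an approximate Stein identity, which is proved in Section 5. Two lemmas are proved in the appendices.

## 2. Discussion of the Results

Throughout, $\ell_\nu>1+\sqrt\gamma$ has multiplicity one. Let $\widehat\ell_\nu$ be the $\nu$th largest eigenvalue of $\mathbf S$, and $p$ its unit eigenvector with $\langle\theta_\nu,p\rangle\ge0$. Write $\mathcal L$ for law, $d_{TV}$ for total variation distance and $\Phi$ for the normal distribution function.

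### 2.1. Distribution of the noise part

Fix any $\tau\in(0,1/8]$. Let $A=\{i:\|\Theta^Te_i\|>n^{-\tau}\}$, a set of at most $Mn^{2\tau}$ coordinates, and let $B$ be its complement. Let $P$ be the orthogonal projection onto
$$\mathcal N=\{x:\ \Theta^Tx=0,\ \ x_i=0\text{ for }i\in A\}.$$
Put $p_A=(I-P)p$, $R=\|Pp\|$ and $q=Pp/R$. In Model D this is Paul's decomposition. In Model F with spread-out loadings, $A$ is empty. Coordinates with large loadings are set aside because their fluctuations can depend on fourth moments (Bao et al. (2022)).

Let $\mathbb U$ be the uniform law on the unit sphere of $\mathcal N$. Let $\kappa_\nu=\ell_\nu^{-3/2}\mathbb E\langle\theta_\nu,X_1\rangle^3$ be the skewness of the population score. Define
$$H(q)=\frac1{\sqrt6}\sum_{i}(Nq_i^3-3q_i),\qquad \varsigma=\kappa_Z\kappa_\nu\sqrt{\frac\gamma6}\Big(1-\frac{\gamma}{(\ell_\nu-1)^2}\Big)^{3/2}.\tag{1}$$
In Model F, $\varsigma$ is bounded but may depend on $n$.

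**Theorem 1.** *In either model there are probability densities $f_n$, bounded in $L^2(\mathbb U)$, such that under $\mathbb U$*
$$\log f_n=\varsigma H-\varsigma^2/2+o_P(1),\qquad H\Longrightarrow N(0,1),\tag{2}$$
*and such that, for every $\epsilon>0$,*
$$d_{TV}\big(\mathcal L(\widehat\ell_\nu,p_A,q),\ \mathcal L(\widehat\ell_\nu,p_A)\otimes f_n\mathbb U\big)=O(n^{-\tau+\epsilon}).\tag{3}$$
*Consequently $H(q)-\varsigma\Longrightarrow N(0,1)$, and*
$$d_{TV}(\mathcal L(q),\mathbb U)=2\Phi(|\varsigma|/2)-1+o(1).\tag{4}$$
*In Model D with $\kappa_Z=0$, (3) holds with $f_n=1$ and the bound $O(n^{-1/2+\epsilon})$.*

Thus the independence in Paul's Theorem 6 always survives asymptotically, while the uniformity survives exactly when $\kappa_Z\kappa_\nu\to0$. For example, take Model D with $\gamma=1/2$, $\ell_\nu=3$ and centered exponential scores. The limit in (4) is $0$ for $\pm1$ noise, about $0.19$ for centered Poisson(1) noise, and about $0.36$ for centered exponential noise.

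Heuristically, each noise loading has skewness of order $n^{-1/2}$. This is invisible in a fixed number of projections, but just detectable from all of them. The effect disappears as $\ell_\nu$ decreases to the threshold. Eigenvalues at or below the threshold are not treated here.

### 2.2. Subsets of loadings and absolute loadings

Let $q^\circ$ have law $\mathbb U$.

**Theorem 2.** *Consider Model D.*

(a) *If $I\subset B$ is deterministic and $|I|/N\to t\in[0,1)$, then*
$$d_{TV}(\mathcal L(q_I),\mathcal L(q^\circ_I))\to2\Phi(\sqrt t\,|\varsigma|/2)-1 .$$

(b) *The total variation distance between the laws of $(|q_i|)_{i\in B}$ and $(|q_i^\circ|)_{i\in B}$ tends to zero.*

By (a) and Diaconis and Freedman (1987), any $o(N)$ prescribed noise loadings, multiplied by $\sqrt N$, are asymptotically i.i.d. $N(0,1)$ in total variation. By (b), Gaussian theory gives the correct asymptotic calibration for *every* procedure based on the absolute values of $q$, such as thresholding or the largest loading. It can fail for procedures that use the signs of a positive fraction of the loadings.

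### 2.3. Sharpness of the continuity assumption

**Theorem 3.** *Consider the diagonal model with $M=1$, any $\gamma>0$ and purely atomic noise. Drop the condition involving $f_0$. If the non-atomic part of the score distribution has mass less than $\gamma$, then $d_{TV}(\mathcal L(q),\mathbb U)\to1$.*

Hence the constant $\gamma$ in the condition $\int f_0>\gamma$ cannot be lowered. For discrete noise, Theorem 1 also cannot be extended to $\gamma>1$, even with Gaussian scores.

## 3. Representation of Derivatives in the Noise

In the proof of Theorem 1, $\gamma$ stands for $N/n$, which changes $\varsigma$ by $o(1)$. Write $\ell=\ell_\nu$, $\lambda=\widehat\ell_\nu$, $\theta=\theta_\nu$, $p_\theta=\langle\theta,p\rangle$, and
$$\rho=\ell\Big(1+\frac\gamma{\ell-1}\Big),\quad \alpha=\Big(1-\frac\gamma{(\ell-1)^2}\Big)^{1/2},\quad x_j=\frac{X_j}{\sqrt n},\quad v_j=\frac{\langle x_j,p\rangle}{\sqrt\lambda},\quad b_j=\langle q,X_j\rangle .$$
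The vector $v$ is the unit right singular vector paired with $p$. Let $\mathcal R$ be the inverse of $\lambda I-\mathbf S$ on $p^\perp$, with $\mathcal Rp=0$.

Write $Y\prec a$, or $Y=O_\prec(a)$, if $\|Y\|_{L^k}\le C_{k,\epsilon}n^\epsilon a$ for all $k$ and $\epsilon>0$. Such bounds are uniform in all indices and in deterministic vectors of norm at most one. An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$.

### 3.1. Preliminary estimates

In Model F put $\omega_j=1$, and let $\mathbb E_F$ denote integration over $F$. A *score derivative* $\nabla_j$ is a derivative in the $j$th column of $F$, in a deterministic unit direction.

In Model D, approximate $f_0$ from below by a finite sum of functions $c\exp\{-\epsilon/((x-a)(a'-x))\}$ on disjoint intervals $(a,a')$. This writes the law of $F_{\nu j}$ as a mixture. One component has weight greater than $\gamma$, and a smooth density whose logarithmic derivatives have all moments. Let $\omega_j$ indicate that this component is chosen. Now $\mathbb E_F$ integrates only over those $F_{\nu j}$ with $\omega_j=1$, and the only score derivative in column $j$ is $\nabla_j=\omega_j\partial/\partial F_{\nu j}$.

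In both models $\nabla_j$ has an adjoint $\nabla_j^*=\psi_j-\nabla_j$ under $\mathbb E_F$. The functions $\psi_j^{[s]}=(\nabla_j^*)^s1$ depend only on $\omega_j$ and column $j$ of $F$. They and their derivatives have all moments. A *noise derivative in column $j$* is a derivative in $Z$ along $\mathbf ae_j^T$, where $\mathbf a$ is deterministic, $\|\mathbf a\|\le1$ and $\Theta^T\mathbf a=0$.

Put $\mathbf S_\omega=\sum_j\omega_jx_jx_j^T$. Call the $x_j$, and all deterministic vectors of norm at most one, *probes*. The following lemma is proved in Appendix B.

**Lemma 1.** (a) *For some $c>0$, with overwhelming probability $\|\mathbf S\|\le1/c$, $\mathbf S_\omega\ge cI$, $p_\theta\ge c$, $R\ge c$, and $\lambda$ is at distance at least $c$ from the other eigenvalues. The remaining statements refer to this event.*

(b) *If $\mathbf a\perp\theta$ is a deterministic probe, $\mathbf u$ is a probe other than $x_k$, and $t\ge1$ is a fixed integer, then*
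$$\langle\mathbf a,p\rangle,\quad\langle x_k,p\rangle,\quad\langle x_k,\mathcal R^t\mathbf u\rangle,\quad\langle x_k,\mathbf S_\omega^{-1}\mathbf u\rangle\ \prec\ n^{-1/2}.$$

(c) $1+\langle x_j,\mathcal Rx_j\rangle=\rho/\ell+O_\prec(n^{-1/2})$.

(d) *With errors whose $L^2$ norms are $O(n^{-1/4+\epsilon})$,*
$$\frac1n\sum_jb_j\approx0,\qquad\frac1n\sum_jb_j^3\approx\kappa_\nu\gamma^{3/2}\alpha^3,\qquad\sum_jb_jv_j^2\approx\kappa_\nu\gamma^{1/2}\alpha^3 .$$
*In Model F, the sums $n^{-1}\sum\psi_j$, $n^{-1}\sum\psi_jb_j^2$ and $\sum\psi_jv_j^2$ vanish to the same accuracy.*

*Parts (a) and (b) hold uniformly when one entry of $Z$ is multiplied by a constant in $[0,1]$.*

By mollification, choose a smooth cutoff $\chi(\mathbf X,\omega)\in[0,1]$ that equals one near the event in (a). It can be supported in the same event with $c/2$ in place of $c$, and have derivatives bounded by powers of $n$. Functions such as $p$, $\mathcal R$ and $\mathbf S_\omega^{-1}$ are extended smoothly using a wider cutoff. Terms containing a derivative of a cutoff are $O_\prec(n^{-k})$ for all $k$, and are dropped from the estimates.

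### 3.2. Tame functions

Let $J$ be a set of columns of bounded size. Let $\mathsf d$ be any product of $r$ noise derivatives in columns of $J$ and $s$ score derivatives. Let $K$ be the set of columns of the score derivatives. Call a function $W$ *$J$-tame*, and a family $(u_k)_{k\le n}$ a *$J$-tame field*, if for all such $\mathsf d$
$$\mathsf dW\prec n^{-(r+|K\setminus J|)/2},\qquad \mathsf du_k\prec n^{-(r+|(K\cup\{k\})\setminus J|)/2}.\tag{5}$$
These bounds are also required when one entry of $Z$ is scaled as in Lemma 1.

By the Leibniz rule, multiplication by a tame function preserves both classes. If $(u_k)$ is a tame field, so are $(\nabla_ku_k)$ and $(\psi_k^{[s]}u_k)$.

An *atom* is an expression $\langle\mathbf u,\mathbf K\mathbf u'\rangle$, where $\mathbf u,\mathbf u'$ are probes or $p$, and $\mathbf K$ is a product of boundedly many factors $\mathcal R$, $P$, $\mathbf S_\omega^{-1}$. The next lemma is proved in Appendix A.

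**Lemma 2.** *Let $j\in J$, and let $\mathbf a$ be a deterministic probe with $\Theta^T\mathbf a=0$. Statements not involving $j$ also hold for $J=\emptyset$.*

(a) *Atoms, fixed powers of $\lambda$, $p_\theta$ and $R$, and the functions $\sqrt n\langle\mathbf a,p\rangle$, $\sqrt n\langle x_j,p\rangle$ and $b_j$ are $J$-tame. The families $\langle x_k,p\rangle$ and $\langle x_k,\mathbf S_\omega^{-1}\mathbf u\rangle$, with $\mathbf u$ a deterministic probe or $x_j$, are $J$-tame fields.*

(b) *If $(u_k)$ is a $J$-tame field, then $\sum_k\nabla_k^*u_k$ is $J$-tame.*

(c) *If $(u_k)$ is one of the fields in (a) and $s\ge2$, then $\sum_k\psi_k^{[s]}u_k$ is $J$-tame.*

### 3.3. Transfer of derivatives to the scores

For a bounded smooth function $g$ of $(\lambda,p)$, put $\|g\|=(\mathbb Eg^2)^{1/2}+n^{-1}\sup|g|$. The point of the next bound is that it contains no derivative of $g$.

**Lemma 3.** *Let $W$ be $J$-tame and supported in $\mathrm{supp}\,\chi$. Let $\mathsf d$ be a product of $r$ noise derivatives in columns of $J$. There is a $J$-tame $W'$, not depending on $g$, such that $\mathbb E_F\,\mathsf d(gW)=n^{-r/2}\mathbb E_F(gW')$. In particular,*
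$$\mathbb E\,\mathsf d(gW)\prec n^{-r/2}\|g\| .\tag{6}$$
*The same holds if $\mathsf d$ also contains score derivatives in columns of $J$.*

**Proof.** Let $\partial$ be the noise derivative along $\mathbf ae_j^T$. Define
$$y=\frac1{p_\theta}\Big(\langle x_j,p\rangle\mathbf a+\langle\mathbf a,p\rangle x_j-\frac{\langle x_j,p\rangle\langle\mathbf a,p\rangle}{p_\theta}\theta\Big),\qquad c_k=\omega_k\langle x_k,\mathbf S_\omega^{-1}y\rangle .\tag{7}$$
Then $\sum_kc_kx_k=y$, and direct substitution gives
$$(\theta y^T+y\theta^T)p=(\mathbf ax_j^T+x_j\mathbf a^T)p .$$
The derivative of $(\lambda,p)$ along a perturbation $\dot{\mathbf S}$ depends only on $\dot{\mathbf S}p$. Hence $\partial g=\sum_kc_k\nabla_kg$, with $\nabla_k$ acting on $F_{\nu k}$. Integration by parts gives, for every $Z$,
$$\partial\,\mathbb E_F(gW)=\mathbb E_F\Big[g\Big(\partial W+\sum_k\nabla_k^*(c_kW)\Big)\Big].\tag{8}$$
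By Lemma 2(a), $(\sqrt n\,c_k)$ is a $J$-tame field. By Lemma 2(b), the new multiplier of $g$ is $n^{-1/2}$ times a $J$-tame function, again supported in $\mathrm{supp}\,\chi$. Iterate (8). Any score derivatives in $\mathsf d$ can be integrated by parts first, which multiplies $W$ by a tame function. ∎

## 4. Proofs of the Theorems

Let $\Delta$ and $\mathrm{grad}$ be the Laplacian and gradient on the unit sphere of $\mathcal N$, acting on $q$. The following is proved in Section 5.

**Proposition 1.** *Uniformly over smooth functions $\phi(\lambda,p_A,q)$,*
$$\mathbb E\big[\chi\big(\Delta\phi+\varsigma\langle\mathrm{grad}\,H,\mathrm{grad}\,\phi\rangle\big)\big]\prec n^{1/2-\tau}\sup\|\mathrm{grad}\,\phi\| .\tag{9}$$
*In Model D with $\kappa_Z=0$, the factor $n^{1/2-\tau}$ can be replaced by one.*

### 4.1. Proof of (3)

Let $h(x)=(x^3-3x)\eta(N^{-1/6}x)$, where $\eta$ is smooth, even, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Then $|h^{(k)}|\le CN^{(3-k)/6}$ for $k\le2$. Define
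$$\Lambda(q)=\frac{\varsigma}{\sqrt{6N}}\sum_{i\in B}h(\sqrt Nq_i),\qquad f_n=\frac{e^\Lambda}{\int e^\Lambda d\mathbb U}.$$
By Lemma 1(b), $q_i\prec n^{-1/2}$. So $\Lambda$ can replace $\varsigma H$ in (9).

The Euclidean gradient and Hessian of $\Lambda$ have norms $O(N^{5/6})$ and $O(N^{2/3})$. Therefore $\mathrm{Ric}-\mathrm{Hess}\,\Lambda\ge K:=N/2$ on the sphere for large $n$. Let $Q_t$ be the semigroup generated by $\mathsf L=\Delta+\langle\mathrm{grad}\,\Lambda,\mathrm{grad}\,\cdot\rangle$. Its invariant law is $f_n\mathbb U$. Under this curvature bound, for $|\phi|\le1$,
$$\|\mathrm{grad}\,Q_t\phi\|^2\le\frac K{e^{2Kt}-1}$$
(Bakry, Gentil and Ledoux (2014, Thm. 4.7.2)). The square root of the right side has integral $\pi/(2\sqrt K)$ over $t>0$. Applying (9) to $Q_t\phi$ gives
$$\mathbb E\Big[\chi\Big(\phi-\int\phi f_n\,d\mathbb U\Big)\Big]=-\int_0^\infty\mathbb E[\chi\,\mathsf LQ_t\phi]\,dt\prec n^{-\tau}.$$
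Smooth $\phi$ with $|\phi|\le1$ determine total variation, and $\chi=1$ with overwhelming probability. This proves (3), and likewise the improved rate when $\kappa_Z=0$.

### 4.2. Proof of (2) and (4)

Write $q^\circ=P\xi/\|P\xi\|$, with $\xi$ standard Gaussian in $\mathbb R^B$. Then $\|P\xi\|/\sqrt N\to1$, and $\xi'=\xi-P\xi$ is standard Gaussian in a space of dimension at most $M$. Replacing $\xi$ by $P\xi$ changes $\sum(\xi_i^3-3\xi_i)$ by
$$\sum_i\{-3\xi_i'(\xi_i^2-1)+3\xi_i'^2\xi_i-\xi_i'^3\}=o_P(\sqrt N).$$
Also $\sum_i(P\xi)_i=O_P(\sqrt N)$, so the normalization has a negligible effect. The central limit theorem gives $H(q^\circ)\Longrightarrow N(0,1)$. Moreover $\Lambda(q^\circ)=\varsigma H(q^\circ)$ with probability tending to one.

The event $\{\|\xi'\|\le1,\ |\|P\xi\|-\sqrt N|\le1\}$ is independent of $q^\circ$ and has probability bounded below. On it $\|\sqrt Nq^\circ-\xi\|\le2$. Taylor's theorem then gives
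$$\int e^{2\Lambda}d\mathbb U\le C\prod_{i\in B}\mathbb E\exp\Big(\frac{2\varsigma h(\xi_i)}{\sqrt{6N}}+\frac{Ch'(\xi_i)^2}N\Big)\le C'.$$
The last step holds because each exponent is bounded, with mean and second moment $O(1/N)$.

Uniform integrability now yields $\int e^\Lambda d\mathbb U=e^{\varsigma^2/2}+o(1)$. This proves (2) and the $L^2$ bound. For standard normal $G$,
$$\tfrac12\mathbb E|e^{\varsigma G-\varsigma^2/2}-1|=2\Phi(|\varsigma|/2)-1,$$
which gives (4). The limit of $H(q)-\varsigma$ follows from Le Cam's third lemma, applied along subsequences on which $\varsigma$ converges. ∎

### 4.3. Proof of Theorem 2

By (3), the law of $q$ may be replaced by $f_n\mathbb U$. Let $H_I$ be the part of the sum in (1) over $I$. Under $\mathbb U$, as in Section 4.2, $H_I\Longrightarrow N(0,t)$. Given $q_I$, the other coordinates are uniform on a sphere of squared radius $1-t+o_P(1)$. So the conditional law of $H-H_I$ tends to $N(0,1-t)$. By (2) and uniform integrability,
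$$\mathbb E_{\mathbb U}(f_n\mid q_I)=\exp(\varsigma H_I-t\varsigma^2/2)+o_P(1),$$
and (a) follows in the same way as (4).

Given the absolute values, $H$ is under $\mathbb U$ a weighted sum of independent signs. Its variance tends to one and its largest coefficient tends to zero. Hence the conditional expectation of $f_n$ tends to one in $L^1$, which proves (b). ∎

### 4.4. Proof of Theorem 3

With probability tending to one, fewer than $N-2$ scores fall outside the set of atoms. With probability tending to one also, $\lambda$ is simple and $0<p_\theta<1$, by (17) below, which holds for all $\gamma>0$. There are countably many choices for $Z$ and for the positions and values of the atomic scores. For each choice, $q$ is a smooth function of fewer than $N-2$ real variables on an open set. Its image is a null subset of the $(N-2)$-dimensional sphere. So $q$ lies in a $\mathbb U$-null set with probability tending to one. ∎

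## 5. Approximate Rotation Invariance

For $i\in B$ put $\bar e_i=Pe_i$, $\vartheta_i=\|\Theta^Te_i\|$ and $w_i=n^{-1/2}+\|e_i-\bar e_i\|$. Since $\mathcal N$ has codimension at most $M$ in $\mathbb R^B$,
$$\sum_{i\in B}w_i^2\le C,\qquad|P_{il}-\delta_{il}|\le w_iw_l,\qquad\vartheta_i\le\min(w_i,n^{-\tau}).\tag{10}$$
Let $\partial_{ij}$ and $\check\partial_{ij}$ be the noise derivatives in column $j$ along $\bar e_i$ and $(I-\Theta\Theta^T)e_i$. Their difference is $w_i$ times a noise derivative. On functions of $\mathbf X$,
$$\partial/\partial Z_{ij}=\check\partial_{ij}+\vartheta_i\nabla_j,\tag{11}$$
where $\nabla_j$ has direction $\Theta^Te_i/\vartheta_i$. In Model D, $\vartheta_i=0$ and $\check\partial_{ij}=\partial_{ij}$.

Let $\mathsf k_m$ be the cumulants of a noise entry $z$. Taylor expansion at zero gives
$$\mathbb E\,z\Psi(z)=\sum_{m=1}^{m_0}\frac{\mathsf k_{m+1}}{m!}\mathbb E\Psi^{(m)}(z)+O\Big(\sup_{0\le t\le1}\mathbb E(1+|z|)^{m_0+2}|\Psi^{(m_0+1)}(tz)|\Big).\tag{12}$$
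Below, $\Psi$ is the conditional expectation, given one noise entry, of an expression covered by Lemma 3. By (11) and that lemma with a scaled entry, the remainder is $O(n^{-m_0\tau})\sup|g|$. Take $m_0\tau\ge20$, so that all remainders are negligible after summation.

### 5.1. A recursion for derivatives in one column

Fix $j$. Put $\tilde e_i=\bar e_i-q_iq$, and split $\bar e_ie_j^T=D_i+C_i$, where
$$D_i=\tilde e_i(e_j-v_jv)^T,\qquad C_i=q_i\,qe_j^T+v_j\tilde e_iv^T .$$
Since $D_iv=0$ and $D_i^Tp=D_i^Tq=0$, the quantities $\lambda,p,q,v,b_j$ have zero derivative along $D_i$. Since $\tilde e_i^TZv=\tilde e_i^T\mathbf Xv=0$,
$$\langle C_i,Z\rangle=q_ib_j,\qquad\pi_{ii'}:=\langle C_i,\bar e_{i'}e_j^T\rangle=q_iq_{i'}+v_j^2(P_{ii'}-q_iq_{i'}).$$
For a matrix field $U$ with columns in $\mathcal N$, let $\mathrm{div}\,U=\sum_{l\in B,k}\partial U_{lk}/\partial Z_{lk}=\sum_{l,k}\partial_{lk}U_{lk}$. Define
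$$\mathcal D_iW=\mathrm{div}(WD_i),\qquad\mathcal A_i=q_ib_j+\mathcal D_i .$$
Let $\varphi=1$, or $\varphi=\psi_j$ in Model F. For a list $I$ of $r$ rows, put $\partial_I=\prod_{i\in I}\partial_{ij}$ and $\mathcal E_I(W)=\mathbb E[\varphi\,\partial_I(gW)]$.

**Lemma 4.** *Let $W(\mathbf X,\omega)$ be supported in $\mathrm{supp}\,\chi$ and be $\{j,k\}$-tame for every $k$. Then*
$$\mathcal E_{(I,i)}(W)=\mathcal E_I(\mathcal A_iW)-\sum_{i'\in I}\mathcal E_{I\setminus i'}(\pi_{ii'}W)+O_\prec\big(n^{-(r+1)/2}w_i\|g\|\big).$$

**Proof.** As $g$ has zero derivative along $D_i$,
$$\partial_{ij}(gW)=g\,\mathcal D_iW+\mathrm{div}(gWC_i).$$
Put $\Psi_{lk}=\partial_I(gW(C_i)_{lk})$. Use (12) to replace $\mathbb E[\varphi\,\partial\Psi_{lk}/\partial Z_{lk}]$ by $\mathbb E[\varphi Z_{lk}\Psi_{lk}]$. The Leibniz rule gives
$$\sum_{l,k}Z_{lk}\Psi_{lk}=\partial_I(gWq_ib_j)-\sum_{i'\in I}\partial_{I\setminus i'}(gW\pi_{ii'}),$$
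which accounts for the main terms. The errors are multiples of
$$\sum_{l,k}\vartheta_l^s\,\mathbb E[\varphi\,\check\partial_{lk}^{\,r'}\nabla_k^s\Psi_{lk}],\qquad r'+s\ge2 .$$
Here $(C_i)_{lk}=q_iq_l\delta_{jk}+v_jv_k(P_{il}-q_iq_l)$. This is $n^{-1}(\delta_{jk}+|P_{il}|+n^{-1})$ times a $\{j,k\}$-tame function.

If $r'\ge1$, (6) and (10) bound the error by
$$n^{-(r+1)/2}\|g\|\sum_l(n^{-1}+|P_{il}|)w_l\le Cn^{-(r+1)/2}w_i\|g\|.$$
If $r'=0$, the terms with $k=j$ contribute $O_\prec(n^{-r/2-1}\|g\|)$. In the other terms, integrate $\nabla_k^s$ by parts and sum over $k$ first. This produces the factor $v_j\sum_{k\ne j}\psi_k^{[s]}v_k$. By Lemma 2(c), it is $n^{-1/2}$ times a $\{j\}$-tame function. So (6) gives the same bound as for $r'\ge1$. ∎

### 5.2. Evaluation of the weights

Work on the event of Lemma 1(a), and put
$$d_i=\langle\tilde e_i,\mathcal Rx_j\rangle,\qquad m_{ii'}=\langle\tilde e_i,\mathcal R\tilde e_{i'}\rangle,\qquad h_j=1-v_j^2+\langle x_j,\mathcal Rx_j\rangle .$$
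By Lemma 1, $d_i\prec n^{-1/2}$ and $h_j=\rho/\ell+O_\prec(n^{-1/2})$. The $m_{ii'}$ are bounded and do not depend on $j$.

First compute $\mathrm{div}\,D_i$. Along $\bar e_l(e_j-v_jv)^T$, the derivative of $p$ is $\langle\bar e_l,p\rangle\dot p$, with $\dot p=n^{-1/2}\mathcal Rx_j$. Since $\langle\tilde e_i,p\rangle=0$ identically, differentiating the first factor of $D_i$ contributes $-\langle\tilde e_i,\dot p\rangle$. Along $\tilde e_ie_k^T$, the derivative of $v$ is $v_k\dot v$, with $\dot v=n^{-1}\mathbf X^T\mathcal R\tilde e_i$. In the same way the second factor contributes $-\langle e_j-v_jv,\dot v\rangle$. Both contributions equal $-n^{-1/2}d_i$.

Next, along $D_l$ one has $\dot{\mathcal R}=\mathcal R\dot{\mathbf S}\mathcal R$. So the derivatives of $d_i$, $m_{ii'}$ and $h_j$ along $\sqrt nD_l$ are, respectively,
$$m_{il}h_j+d_id_l,\qquad m_{il}d_{i'}+m_{i'l}d_i,\qquad 2d_lh_j .$$
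It follows that
$$\mathcal D_i1=-\frac{2d_i}{\sqrt n},\qquad\mathcal D_{i'}\mathcal D_i1=\frac2n(d_id_{i'}-m_{ii'}h_j),\qquad\mathcal D_l\mathcal D_{i'}\mathcal D_i1=0.$$

By these formulas and Lemma 2(a), Lemma 4 applies to each of $\chi$, $\sqrt n\mathcal A_i\chi$, $n\mathcal A_{i'}\mathcal A_i\chi$ and $n\pi_{ii'}\chi$. Iterating it turns $\partial_{i'j}\partial_{ij}$ into the weight $(\mathcal A_{i'}\mathcal A_i-\pi_{ii'})\chi$. It turns $\partial_{i'j}^2\partial_{ij}$ into $(\mathcal A_{i'}^2\mathcal A_i-2\pi_{ii'}\mathcal A_{i'}-\pi_{i'i'}\mathcal A_i)\chi$. The $\mathcal D_i$ commute with multiplication by functions of $q,v,b_j$. With $\bar w=w_i+w_{i'}$, this gives
$$\mathbb E[\varphi\,\partial_{i'j}\partial_{ij}(g\chi)]=\mathbb E\Big[\varphi g\chi\Big\{q_iq_{i'}(b_j^2-1)-P_{ii'}v_j^2-\frac{2\rho}{n\ell}m_{ii'}\Big\}\Big]+O_\prec(n^{-1}\bar w\|g\|),\tag{13}$$
$$\begin{aligned}\mathbb E[\partial_{i'j}^2\partial_{ij}(g\chi)]=\mathbb E\Big[g\chi\Big\{&q_iq_{i'}^2(b_j^3-3b_j)-(q_iP_{i'i'}+2q_{i'}P_{ii'})b_jv_j^2\\&-\frac{2\rho}{n\ell}(q_im_{i'i'}+2q_{i'}m_{ii'})b_j\Big\}\Big]+O_\prec(n^{-3/2}\bar w\|g\|).\end{aligned}\tag{14}$$
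By (6), both remain valid with $\check\partial_{i'j}$ in place of $\partial_{i'j}$.

### 5.3. Proof of Proposition 1

Assume $\sup\|\mathrm{grad}\,\phi\|=1$, and define the antisymmetric matrix
$$(g_{ii'})=(\mathrm{grad}\,\phi)q^T-q(\mathrm{grad}\,\phi)^T .$$
Its rows and columns lie in $\mathcal N$, and $\sum_{i,i'}\|g_{ii'}\|^2\le C$.

Multiplying $\mathbf X$ by $\exp\{t(\bar e_i\bar e_{i'}^T-\bar e_{i'}\bar e_i^T)\}$ rotates $q$ and fixes $(\lambda,p_A)$. If $L_{ii'}$ is the generator of this rotation, then $g_{ii'}=L_{ii'}\phi$. Also $\Delta=\sum_{i<i'}L_{ii'}^2$, because $\sum\bar e_i\bar e_i^T=P$. Therefore
$$\Delta\phi=\sum_{i,i'\in B}\sum_jZ_{i'j}\,\partial_{ij}g_{ii'} .$$
Apply (12) to $Z_{i'j}$. The terms with $m=1$ add up to $\sum\mathbb E\,\partial_{i'j}\partial_{ij}(g_{ii'}\chi)$, which is zero by antisymmetry. By (11),
$$\mathbb E[\chi\Delta\phi]=\sum_{i\ne i'}\ \sum_{2\le r+s\le m_0}\frac{\mathsf k_{r+s+1}}{r!\,s!}T^{ii'}_{rs}+o(1),\qquad T_{rs}^{ii'}=\vartheta_{i'}^s\sum_j\mathbb E\big[\psi_j^{[s]}\check\partial_{i'j}^{\,r}\partial_{ij}(g_{ii'}\chi)\big].\tag{15}$$
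Fix $i\ne i'$, write $g=g_{ii'}$, and put $\varepsilon_{ii'}=n^{-\tau}\bar w\|g\|$. Every term except $T_{20}$ is $O_\prec(\varepsilon_{ii'})$, as follows.

*The terms with $r\ge1$ and $r+s\ge3$.* By (6), $T_{rs}\prec n^{(1-r)/2}\vartheta_{i'}^s\|g\|$. This suffices by (10).

*The term $T_{11}$.* Sum (13) over $j$, with $\varphi=\psi_j$, and use Lemma 1(d). This gives $T_{11}\prec\vartheta_{i'}(n^{-1/4}+\bar w)\|g\|$.

*The terms with $r=0$ and $s\ge2$.* Let $c_k^{ij}$ be the coefficient (7) with $\mathbf a=\bar e_i$. By (8), up to a negligible error,
$$T_{0s}=\vartheta_{i'}^s\,\mathbb E\Big[g\sum_k\nabla_k^*(\chi u_k)\Big],\qquad u_k=\sum_j\psi_j^{[s]}c_k^{ij}.$$
In (7), the index $j$ enters only through $\langle x_j,p\rangle$ and $\langle x_j,\mathbf S_\omega^{-1}x_k\rangle$. By Lemma 2(c), their sums against $\psi_j^{[s]}$ are $\emptyset$-tame and $\{k\}$-tame, respectively. The first sum multiplies a tame field. The second multiplies $\langle\bar e_i,p\rangle/p_\theta$, which is $n^{-1/2}$ times an $\emptyset$-tame function. So $(u_k)$ is an $\emptyset$-tame field, and Lemma 2(b) gives $T_{0s}\prec\vartheta_{i'}^2\|g\|$.

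For the remaining term, sum (14) over $j$ and use (10) and Lemma 1(d):
$$T_{20}=\kappa_\nu\sqrt\gamma\,\alpha^3\,\mathbb E[\chi g_{ii'}q_i(Nq_{i'}^2-1)]+O_\prec(\varepsilon_{ii'}).\tag{16}$$
Its coefficient in (15) is $\kappa_Z/2$. Now
$$\tfrac12\kappa_Z\kappa_\nu\sqrt\gamma\,\alpha^3(Nq_{i'}^2-1)=\varsigma\frac{\partial H}{\partial q_{i'}},\qquad\sum_ig_{ii'}q_i=-(\mathrm{grad}\,\phi)_{i'} .$$
So the main terms add up to $-\varsigma\,\mathbb E[\chi\langle\mathrm{grad}\,H,\mathrm{grad}\,\phi\rangle]$. By (10) and the Cauchy–Schwarz inequality, $\sum\varepsilon_{ii'}\le Cn^{1/2-\tau}$. This proves (9).

In Model D with $\kappa_Z=0$, only the terms with $s=0$ and $r\ge3$ occur. Their total is $O_\prec(n^{-1}\sum\|g_{ii'}\|)=O_\prec(1)$. ∎

## Appendix A

### A.1. Proof of Lemma 2(a)

A derivative in column $j$ along a deterministic $\mathbf u$ has $\dot x_j=n^{-1/2}\mathbf u$, $\dot{\mathbf S}=n^{-1/2}(\mathbf ux_j^T+x_j\mathbf u^T)$ and $\dot{\mathbf S}_\omega=\omega_j\dot{\mathbf S}$. Moreover,
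$$\dot\lambda=\langle p,\dot{\mathbf S}p\rangle,\qquad\dot p=\mathcal R\dot{\mathbf S}p,\qquad\dot{\mathcal R}=\mathcal R(\dot{\mathbf S}-\dot\lambda I)\mathcal R-\mathcal R^2\dot{\mathbf S}pp^T-pp^T\dot{\mathbf S}\mathcal R^2 .$$
So each derivative maps an atom to $n^{-1/2}$ times a polynomial in atoms, and atoms are bounded. This settles the atoms and the powers of $\lambda,p_\theta,R$.

The atoms $\langle\mathbf u,p\rangle$, $\langle\mathbf u,\mathcal R^t\mathbf u'\rangle$ and $\langle\mathbf u,\mathbf S_\omega^{-1}\mathbf u'\rangle$, with $\mathbf u,\mathbf u'$ probes, generate an algebra closed under these operations. By Lemma 1(b), a monomial in this algebra is $O_\prec(n^{-1/2})$ if some $x_k$ occurs in it exactly once.

For the two fields, the explicit factor $n^{-(r+s)/2}$ gives (5) when $k\in J\cup K$. Otherwise $x_k$ occurs exactly once in each monomial, which supplies the missing $n^{-1/2}$.

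For $\langle\mathbf a,p\rangle$ and $\langle x_j,p\rangle$, one extra factor $n^{-1/2}$ is needed. There are three cases.

- If $s>|K\setminus J|$, the explicit factor supplies it.
- If $s=|K\setminus J|\ge1$, each $x_k$ with $k\in K$ occurs exactly once.
- If $s=0$, each monomial is odd in $p$, and all its deterministic probes are orthogonal to $\Theta$. It therefore contains a factor $\langle\mathbf u,p\rangle\prec n^{-1/2}$.

Finally, with $P'=I-P-\Theta\Theta^T$,
$$Rb_j=\langle p,X_j\rangle-\langle\Theta^Tp,\Theta^TX_j\rangle-\langle p,P'X_j\rangle .$$
The first two terms are tame, since noise derivatives annihilate $\Theta^TX_j$. Expand the third in a basis of the range of $P'$, which has dimension $O(n^{2\tau})$. If no derivative falls on $P'X_j$, the required bound holds with a spare factor $n^{2\tau-1/2}$. A noise derivative falling on $P'X_j$ leaves $\langle p,P'\mathbf a\rangle$, which is $n^{-1/2}$ times a tame function. Score derivatives annihilate $P'X_j$. ∎

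### A.2. Proof of Lemma 2(b) and (c)

Fix $\mathsf d$, and put $a=n^{-(r+|K\setminus J|)/2}$. The boundedly many terms $\mathsf d\nabla_k^*u_k$ with $k\in J\cup K$ are $O_\prec(a)$ by (5). For the other $k$, $\mathsf d$ commutes with $\nabla_k^*$.

Expand the $m$th moment of $\sum_{k\notin J\cup K}\nabla_k^*\mathsf du_k$, with $m$ even. Consider a tuple of indices in which exactly $t$ indices occur once. For each such index in turn, integrate $\nabla_k^*$ by parts. The resulting $\nabla_k$ falls on a factor with a different index and commutes with any $\nabla^*$ there. By (5), it gains $n^{-1/2}$. The tuple thus contributes $O_\prec(a^mn^{-(m+t)/2})$. There are $O(n^{(m+t)/2})$ such tuples, which proves (b).

For (c), use the identity
$$\psi_k^{[s]}u_k=\nabla_k^*\Big(\sum_{t<s}\psi_k^{[s-1-t]}\nabla_k^tu_k\Big)+\nabla_k^su_k .$$
The sum over $k$ of the first term is tame by (b). The second term is $n^{-s/2}$ times a polynomial in atoms, so its sum is tame when $s\ge2$. ∎

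## Appendix B

### B.1. Proof of Lemma 1(a)

Both models belong to the class of Bloemendal et al. (2016), in which $\mathbf X$ is a linear image of independent standardized entries and the covariance is a bounded-rank perturbation of $I$. With $c_*=\alpha\sqrt{\ell/\rho}\in(0,1)$, their Theorems 2.3, 2.11 and 2.16 give
$$\lambda-\rho\prec n^{-1/2},\qquad p_\theta-c_*\prec n^{-1/2},\qquad\langle\mathbf a,p\rangle\prec n^{-1/2}\quad(\mathbf a\perp\theta).\tag{17}$$
They also show that, with overwhelming probability, the other eigenvalues are bounded and stay away from $0$ and $\rho$. Since $\dim\mathcal N^\perp=O(n^{2\tau})$,
$$\|p_A-p_\theta\theta\|\prec n^{\tau-1/2},\qquad R^2=1-c_*^2+O_\prec(n^{-1/2}).\tag{18}$$

It remains to bound $\mathbf S_\omega$ below in Model D. With overwhelming probability, more than $(\gamma+c)n$ columns have $\omega_j=1$. Given $\omega$, their entries are independent. Subtracting the sample mean decreases $\mathbf S_\omega$, and standardizing the rows changes its least eigenvalue by a bounded factor. Theorems 2.3 and 2.23 of the same paper place the least eigenvalue of the resulting matrix at the lower Marčenko–Pastur edge, which is positive.

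All of this also holds with one or two observations deleted. Deletion is denoted by superscripts.

### B.2. Proof of Lemma 1(b) and (c)

Let $G(z)=(zI-\mathbf S)^{-1}$, for $z$ on a small fixed circle around $\rho$. Then
$$Gx_k=(1+x_k^TGx_k)G^{(k)}x_k,\qquad1+x_k^TGx_k=(1-x_k^TG^{(k)}x_k)^{-1}.\tag{19}$$
A probe $\mathbf u$ other than $x_k$ is independent of $x_k$, as is $G^{(k)}$. Hence $\mathbf u^TGx_k\prec n^{-1/2}$. The same argument applies to $\mathbf S_\omega^{-1}$. Part (b) now follows from (17) and
$$pp^T=\frac1{2\pi i}\oint G(z)\,dz,\qquad\mathcal R^t=\frac{(-1)^{t-1}}{2\pi i}\oint\frac{G(z)}{(z-\lambda)^t}\,dz .\tag{20}$$
Scaling one entry of $Z$ changes $\mathbf S$, $\mathbf S_\omega$ and the $x_k$ by $O_\prec(n^{-1/2})$ in norm. So (a) and (b) persist.

Let $F_\gamma$ be the Marčenko–Pastur law. Eigenvalue rigidity (Bloemendal, Erdős, Knowles, Yau and Yin (2014)) and interlacing give $n^{-1}\mathrm{tr}\,G^{(k)}=\gamma\int(z-x)^{-1}dF_\gamma+O_\prec(n^{-1})$. With concentration of quadratic forms and (19),
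$$1+x_k^TGx_k=\Big(1-\gamma\int\frac{dF_\gamma(x)}{z-x}\Big)^{-1}+O_\prec(n^{-1/2}).\tag{21}$$
By Paul (2007, eq. (57)), $\int(\rho-x)^{-1}dF_\gamma=(\ell-1+\gamma)^{-1}$. So the main term in (21) is analytic near $\rho$ and equals $\rho/\ell$ there. Part (c) follows from (20).

### B.3. Proof of Lemma 1(d)

Insert (21) in (19), take the inner product with $\theta$, and integrate over the circle. This gives
$$\langle p,X_j\rangle=\frac\rho\ell\langle p^{(j)},X_j\rangle+O_\prec(n^{-1/2}).$$
The factor $\rho/\ell$ is the ratio of in-sample to out-of-sample scores found by Lee, Zou and Wright (2010).

Put $Y_j=\langle\theta,X_j\rangle/\sqrt\ell$ and $\zeta_j=\langle Pp^{(j)},X_j\rangle$. By (18) and $\tau\le1/8$, up to $O_\prec(n^{-1/4})$,
$$\langle p^{(j)},X_j\rangle=c_*\sqrt\ell\,Y_j+\zeta_j,\qquad Rb_j=\langle p,X_j\rangle-c_*\sqrt\ell\,Y_j .$$
Since $1-c_*^2=\gamma\ell/\{(\ell-1)(\ell-1+\gamma)\}$, it follows to the same accuracy that
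$$\sqrt n\,v_j=\alpha Y_j+k_1\zeta_j,\qquad b_j=\sqrt\gamma\,\alpha Y_j+k_2\zeta_j,\tag{22}$$
with bounded deterministic $k_1,k_2$.

Condition on the other observations. Then $Y_j$ and $\zeta_j$ are centered linear forms in $X_j$, and $\mathbb EY_j^3=\kappa_\nu$. Every third moment involving $\zeta_j$ is $O(\|Pp^{(j)}\|_\infty)\prec n^{-1/2}$. In Model F, integration by parts shows that $\psi_j$ is orthogonal to constants and to products of two centered linear forms. So each summand in (d), rewritten by (22) and normalized to order one, has the stated conditional mean up to $O_\prec(n^{-1/2})$.

For $k\ne j$, $\|(\mathbf S^{(j)}-\mathbf S^{(jk)})p^{(jk)}\|\prec n^{-1/2}$. The spectral gap then gives $\|p^{(j)}-p^{(jk)}\|\prec n^{-1/2}$. Using $p^{(jk)}$ in both $\zeta_j$ and $\zeta_k$ changes them by $O_\prec(n^{-1/2})$ and makes the two summands conditionally independent. Their covariance is therefore $O_\prec(n^{-1/2})$, and (d) follows. ∎

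## References

Bai, Z. D. and Yao, J.-F. (2008). Central limit theorems for eigenvalues in a spiked population model. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 447-474.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**, 1643-1697.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* **97**, 1382-1408.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22**, 2442-2485.

Bao, Z., Ding, X., Wang, J. and Wang, K. (2022). Statistical inference for principal components of spiked covariance matrices. *Ann. Statist.* **50**, 1144-1169.

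Benigni, L. and Lopatto, P. (2026). Quantitative eigenvector universality for generalized Wigner matrices. arXiv:2606.06419.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* **19**, no. 33.

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* **164**, 459-552.

Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.* **350**, 231-278.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* **23**, 397-423.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14**, 1837-1926.

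Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* **29**, 295-327.

Khorunzhy, A. M., Khoruzhenko, B. A. and Pastur, L. A. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* **37**, 5033-5060.

Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* **38**, 3605-3629.

Meckes, E. (2008). Linear functions on the classical matrix groups. *Trans. Amer. Math. Soc.* **360**, 5355-5366.

Osman, M. (2026). Precise delocalisation and Gumbel laws for eigenvectors of Wigner matrices. arXiv:2609.11630.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17**, 1617-1642.

Shi, D. (2013). Asymptotic joint distribution of extreme sample eigenvalues and eigenvectors in the spiked population model. arXiv:1304.6113.

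Tao, T. and Vu, V. (2012). Random matrices: universal properties of eigenvectors. *Random Matrices Theory Appl.* **1**, 1150001.
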